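# Solving Games with Worst-Case Score Maximizers: The Cost of Each Round of Play

Claude

*Autonomous unpublished manuscript*

## Abstract

A competitive algorithm solves a game by repeatedly calling a learner that solves one-player problems. If the learner is only asked to do well against earlier opponents, and may return any optimal answer, exponentially many calls can be needed. We allow the learner to be given any *score* computed from a strategy's moves, and still let it return any maximizer. The cost of competition is then governed by the number of rounds in the game.

For arbitrary finite strategy sets $\mathcal H$ and $\mathcal X$, let $n=\lg|\mathcal H|+\lg|\mathcal X|$. Our central result (Theorem 4) is a randomized algorithm that finds an $\varepsilon$-equilibrium of any $r$-round game in $n^{r+2}(r/\varepsilon)^{O(r)}$ calls. For fixed $r$, it also finds a perfect strategy of a deterministic game, if one exists, in time polynomial in $n$ and the specification number. Games lasting $d$ binary moves are solved in time $2^{O(\sqrt{d\lg d})}$ when $n$ and $1/\varepsilon$ are polynomial in $d$.

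These bounds are nearly optimal in this model. Even with specification number 1, every algorithm whose scores make at most $2^n$ queries needs $n^{r-1-o(1)}$ calls for fixed $r$. For $d$ moves, every algorithm needs time $2^{\Omega(\sqrt d)}$.

## 1 Introduction

Self-play, coevolution and double oracle methods [3, 4] all try to reduce a two-player problem to a series of one-player problems. Rosin and Belew [1] formalized this by separating the *strategy learning algorithm*, which defeats given opponents, from the *competitive algorithm* that calls it. They proved that a sufficiently random learner yields a perfect strategy in time polynomial in $\lg|\mathcal H|$, $\lg|\mathcal X|$ and the specification number $k$. A worst-case learner, in contrast, can climb an exponentially long chain of strategies one step at a time. They asked whether further ways of manipulating strategies could make worst-case learners sufficient. They also asked how to treat chance, and games with no perfect strategy.

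The designer of a game learning system can rarely control which optimum a learner returns, but can control the objective. For example, the designer can reward particular moves. We therefore let the competitive algorithm supply any fixed objective that depends on how a strategy plays. This interface is wider than that of [1], and all our results concern it. We assume nothing about which maximizer is returned or how strategies are represented.

We determine how much this freedom is worth. For constant accuracy the bounds are as follows.

| Games | Upper bound | Lower bound |
|---|---|---|
| $r$ rounds, $r$ fixed (calls) | $O(n^{r+2})$ | $\Omega((n/\lg n)^{r-1})$, for scores making at most $2^n$ queries |
| $d$ binary moves, $n=d^{O(1)}$ (time) | $2^{O(\sqrt{d\lg d})}$ | $2^{\Omega(\sqrt d)}$, already for $n=O(d)$ |

The upper bounds allow chance, hidden information and chains of any length. They do not require a perfect strategy. For fixed $r$, ordinary additive rewards suffice for polynomial time. The lower bounds hold even if the algorithm has unlimited computing power and sees the whole table of every strategy returned to it.

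Section 2 gives the model and discusses related work. Section 3 explains why rounds matter and proves two lemmas on random scores. Section 4 presents the algorithm and its consequences. Section 5 proves the lower bounds, and Section 6 lists open problems.

## 2 Preliminaries

### 2.1 Definition of Games

A *strategy* is a function from observations to actions in $\{0,1\}^b$. An observation may contain everything the player has seen so far. The players have finite strategy sets $\mathcal H$ and $\mathcal X$, and an integer $n\ge2$ with $|\mathcal H||\mathcal X|\le2^n$ is known.

The rules are a randomized program called the *referee*. In each of $r$ *rounds*, it shows each player at most $w$ observations and collects the actions. These observations may depend on its coins and on all actions from earlier rounds. At the end it names a winner. We write $G(h,x)$ for the probability that the first player wins, and extend $G$ linearly to mixed strategies. A game has *depth $d$* if $b=1$ and the referee shows one observation at a time, at most $d$ in total.

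The *gap* of a pair of mixed strategies is
$$\max_{h\in\mathcal H}G(h,\nu)-\min_{x\in\mathcal X}G(\mu,x)\ \ge\ 0 .$$
The pair is an *$\varepsilon$-equilibrium* if its gap is at most $\varepsilon$. We assume $\varepsilon\le1/2$.

For a deterministic referee we use the terms of [1]. A first-player strategy is *perfect* if it defeats all of $\mathcal X$. A *teaching set* is a subset of $\mathcal X$ that contains a winning reply to every imperfect strategy. The *specification number* $k$ is the least size of a teaching set.

### 2.2 Framework for Game Learning

A *score* $f$ is a deterministic program that queries a candidate strategy at observations of its choice and outputs a rational number. It may also run previously returned strategies, and the referee with fixed coins. Its *length* is the largest number of queries it makes to the candidate.

A score is *additive* if it is a weighted sum of terms of two kinds:

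- the result of one game against a previously returned strategy;
- a function of the action taken at one observation.

Up to scaling, this is the expected reward in a one-player environment that picks a term at random.

Given $f$, the learner $L_1$ returns a maximizer of $f$ in $\mathcal H$, and $L_2$ returns one in $\mathcal X$. The learners are *worst-case*: their choice among maximizers may depend on everything that has happened so far.

A *competitive algorithm* knows the referee. It obtains members of $\mathcal H$ and $\mathcal X$ only from the learners, and outputs returned strategies or mixtures of them. Its *time* is its own computation plus, for each call, the time to evaluate the score once. Querying a strategy takes one step. We suppress polynomial factors in $b$, the length of an observation and the running time of the referee.

### 2.3 Related Work

For learners that only compute best responses, Hazan and Koren [2] showed that an $M\times M$ game takes $\tilde\Theta(\sqrt M)$ time, which is exponential in $n$. Zhang and Sandholm [5] gave exponential lower bounds for the double oracle algorithm in compactly described games. Assos et al. [6] bound a variant of that algorithm by an exponential function of the Littlestone or threshold dimension.

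Adding diversity rewards to the learner's objective is an established heuristic [8]. Closest to our question, Dziwoki and Horčík [7] prove fast convergence when every pure strategy receives its own random perturbation. For the cheaper method of perturbing rewards inside the game, they give experimental evidence.

Perturbed objectives go back in online learning to the follow-the-perturbed-leader method [9]. Efficient versions for general classes use extra structure. Examples are a small set of inputs that separates the class [10, 11], inputs known in advance [10], and smooth or independently drawn inputs [12, 13]. In a general sequential game, each player's inputs are produced by the other, and none of these conditions need hold. Polynomial bounds are also known when the oracle's objective may refer to the *description* of a strategy, through parameter noise [14] or NP queries [1, 15]. Our lower bound shows that access to play alone is weaker. We know of no earlier $2^{o(d)}$ bound for arbitrary strategy sets under such access.

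The upper bound uses the be-the-leader argument [9], isolation [16, 17] and sparse mixed strategies [18]. Learners running at nested time scales appear, for a different purpose, in reductions for swap regret [19]. The grouping of moves in Corollary 6 resembles a trade-off in Chan's optimization technique [21]. The lower bound was suggested by the fact that short protocols for comparing numbers must leak information [20], although it uses no result on that subject.

## 3 Randomized Scores

### 3.1 Why Rounds Matter

**Example 1 (The Larger Number [1]).** Each player names a $b$-bit number. The larger number wins, and ties go to the first player. Suppose scores depend only on results against returned strategies, and the learners return the smallest maximizer. Then each call raises the largest number seen by at most one, so $2^{\Omega(b)}$ calls are needed.

A small random bonus for each number removes the learner's choice in this example. It makes the maximizer a random winning number, and the game is solved quickly.

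That repair works because we know which observation will be shown. In a later round there may be exponentially many observations, and the ones that matter depend on opponents that have not been learned yet. Our algorithm therefore freezes the early rounds of play between two populations. This determines the observations of the next round, and bonuses are placed on those.

### 3.2 Isolating Bonuses

A random function $\xi:\{0,1\}^D\to\{0,\dots,\Xi\}$ is *$\delta$-isolating* if the following holds for every nonempty $Y\subseteq\{0,1\}^D$ with $|Y|\le2^n$ and every $\beta:Y\to\mathbb R$. With probability at least $1-\delta$, the value of $\beta+\xi$ at one element of $Y$ exceeds its value at every other element by more than 1.

**Lemma 1** *For $0<\delta\le1/2$ there are $\delta$-isolating functions, which can be sampled and evaluated in polynomial time, of each of these kinds:*

*(a) linear in the $D$ bits, with $\Xi=O(D^2/\delta)$;*

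*(b) not necessarily linear, with $\Xi=O(n/\delta^3)$.*

**Proof:** (a) Give each bit an independent weight, uniform in $\{1,\dots,S\}$, where $S=\lceil3D/\delta\rceil$. Suppose the two best elements are within 1, and take a bit at which they differ. Then the best value with this bit set is within 1 of the best value with it clear. Given the other weights, this happens for at most three values of that bit's weight. So the failure probability is at most $3D/S\le\delta$.

(b) Let $K=2/\delta$, and let $S$ be the least power of two above $300/\delta^3$. Independently choose pairwise independent hash functions $g$ into $\{0,1\}^n$ and $g'$ into $\{1,\dots,S\}$. Let $Z(y)$ be the number of leading zeros of $g(y)$, and put $\xi=SZ+g'$.

Let $Q(\theta)$ count the $y\in Y$ with $\beta(y)+SZ(y)\ge\theta$, and let $\bar Q(\theta)$ be its mean. Since $\Pr[Z\ge i]=2^{-i}$ for $0\le i\le n$ and $|Y|\le2^n$,
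$$\bar Q(\theta-S)\le2\bar Q(\theta)+1 .$$

Suppose $|Y|\ge K$. Let $\theta$ be the largest multiple of $S$ with $\bar Q(\theta)\ge K$. Then $\bar Q(\theta-S)\le4K+3\le5K$. By Chebyshev's inequality, $Q(\theta)=0$ has probability at most $1/K=\delta/2$.

If $Q(\theta)>0$, every element within 1 of the maximum is counted by $Q(\theta-S)$. The expected number of pairs so counted is at most $(5K)^2/2$. Given $g$, a pair is within 1 with probability at most $3/S$. This adds at most $75K^2/(2S)\le\delta/2$ to the failure probability. If $|Y|<K$, the bound on pairs suffices by itself. $\Box$

### 3.3 Populations

Opponents will be trained after the bonuses are drawn, and may adapt to them. The next lemma shows that a polynomial-size population makes this harmless.

**Lemma 2** *There is an $m=O(n^2/\delta^4)$ with the following property. Let $F_1,\dots,F_m$ be independent random functions from mixed second-player strategies to $[0,1]$, each satisfying*
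$$|F_i(\nu)-F_i(\nu')|\le\max_{h\in\mathcal H}|G(h,\nu)-G(h,\nu')| .$$
*Then*
$$\mathbb E\sup_\nu\Big|\frac1m\sum_i\big(F_i(\nu)-\mathbb EF_i(\nu)\big)\Big|\le\delta .$$

**Proof:** By Hoeffding's inequality and a union bound over $\mathcal H$, every $\nu$ is within $\delta/4$, in the displayed distance, of the uniform distribution on a list of $M=O(n/\delta^2)$ strategies. There are at most $2^{nM}$ such lists. The expected largest deviation over the lists is $O(\sqrt{nM/m})$, which is at most $\delta/2$ for a suitable $m$. Passing from a list to $\nu$ adds at most $\delta/2$. $\Box$

## 4 The Nested Competitive Algorithm

### 4.1 Freezing One Round at a Time

We first remove chance. Draw $m_0=O(n/\varepsilon^2)$ coin sequences for the referee, play these $m_0$ games in parallel, and pay the first player the fraction that it wins. With probability at least $0.9$, this changes no payoff by more than $\varepsilon/4$. From here through Lemma 3, $G$ denotes this deterministic $r$-round game with payoffs in $[0,1]$.

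Let $\delta=\varepsilon/(120r)$. Take $m$ from Lemma 2. Take either bonus from Lemma 1, with $D=bwm_0m$, and let $T=\lceil\Xi/\delta\rceil$.

Each player has a population of $m$ *members*. First-player member $i$ has a score $u_i$ and a nonempty set $H_i\subseteq\mathcal H$, defined by prescribing the actions at certain observations. Second-player members have scores $v_i$ and sets $X_i$.

The populations are *frozen through round $j$* if, for each $i$ and $i'$, all pairs in $H_i\times X_{i'}$ play the same first $j$ rounds. For $j\ge1$, each member also carries a *representative*, which maximizes its score over its set. A *generation* is a list of $m$ strategies for each player.

**Procedure Train$(j)$.** The input is a pair of populations frozen through round $j$. The output is a list of $T^{r-j}$ generations.

If $j=r$, return the single generation formed by the representatives.

Otherwise, let $P_i$ be the set of observations shown to first-player member $i$ in round $j+1$ of its games against the $m$ opposing members. The actions of $h$ on $P_i$ form a *pattern* of at most $D$ bits. For $t=1,\dots,T$:

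1. For each $i$, draw a fresh independent bonus $\xi_i^t$, applied to the pattern on $P_i$. Put
$$u_i^t(h)=t\,u_i(h)+\sum_{s<t}G(h,\nu_s)+\xi_i^t(h).$$
2. Use $L_1$ to find a maximizer $h_i^t$ of $u_i^t$ over $H_i$. Let $H_i^t$ consist of the strategies in $H_i$ with the same pattern as $h_i^t$.
3. Do the same for the second player, with $1-G(\mu_s,x)$ in place of $G(h,\nu_s)$.
4. Run Train$(j+1)$ on the new scores, sets and representatives. Let $\mu_t$ and $\nu_t$ be the empirical distributions of the first-player and second-player strategies in its output.

Return the concatenation of the $T$ outputs.

Steps 2 and 3 fix all actions of round $j+1$, so the input in step 4 is frozen as required. To maximize over $H_i$, subtract from the score a penalty for each violated prescription, larger than the range of the score.

The algorithm runs Train$(0)$ with $H_i=\mathcal H$, $X_i=\mathcal X$ and zero scores. It outputs the empirical distributions $\mu$ and $\nu$ of the resulting list.

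### 4.2 Using Worst-case Strategy Learning Algorithms

Consider one call of Train$(j)$. In a generation, write $h_i$ for the $i$th first-player strategy and $\bar x$ for the uniform mixture of the second-player strategies. Let $\nu$ be the average of $\bar x$ over the output. The first player's *regret* is
$$R=\operatorname*{avg}_i\max_{h\in H_i}\big[u_i(h)+G(h,\nu)\big]-\operatorname*{avg}_{\text{generations}}\ \operatorname*{avg}_i\big[u_i(h_i)+G(h_i,\bar x)\big].$$
The second player's regret is defined in the same way from $v_i$ and $1-G$.

**Lemma 3** *Conditional on everything before a call of Train$(j)$, each player's expected regret is at most $3\delta(r-j)$.*

**Proof:** The idea is that an isolated member loses nothing by being frozen. Its pattern leads by more than 1, and the next opponent can change scores by at most 1. So the member does as well as if it had known $\nu_t$ in advance.

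We argue for the first player, by downward induction on $j$. If $j=r$, then $G(h,\bar x)$ is constant on $H_i$ and the representative maximizes $u_i$. Hence $R=0$.

Let $j<r$. For a bonus $\xi$, define
$$\varphi_{i,t}(\xi)=\max_{h\in H_i}\Big[t\,u_i(h)+\sum_{s\le t}G(h,\nu_s)+\xi(h)\Big],\qquad\Phi_t=\operatorname*{avg}_i\mathbb E_\xi\,\varphi_{i,t}(\xi).$$
Here $\mathbb E_\xi$ averages over an independent bonus, with $\nu_1,\dots,\nu_t$ held fixed.

Let $R_t$ be the regret of the $t$th recursive call. Let $V_t$ be the average of $u_i(h_i)+G(h_i,\bar x)$ over the members and generations of that call. On $H_i$ we have $u_i^t-u_i\le\varphi_{i,t-1}(\xi_i^t)$. The definition of $R_t$ therefore gives
$$V_t\ \ge\ \operatorname*{avg}_i\max_{h\in H_i^t}\big[u_i^t(h)+G(h,\nu_t)\big]-R_t-\operatorname*{avg}_i\varphi_{i,t-1}(\xi_i^t).\tag{1}$$

Condition on everything before iteration $t$. The last average in (1) has expectation $\Phi_{t-1}$, because the bonuses are fresh.

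The set $H_i^t$ contains a maximizer of $u_i^t$ over $H_i$, and $0\le G\le1$. So the maximum in (1) is at least $\varphi_{i,t}(\xi_i^t)-1$. Now apply the isolation property. Take $Y$ to be the set of patterns of $H_i$, and $\beta(y)$ to be the largest value of $u_i^t-\xi_i^t$ among strategies with pattern $y$. With probability at least $1-\delta$, all strategies in $H_i\setminus H_i^t$ trail by more than 1. In that case the maximum in (1) equals $\varphi_{i,t}(\xi_i^t)$, whatever $\nu_t$ is. Thus replacing each maximum by $\varphi_{i,t}(\xi_i^t)$ costs at most $\delta$ in expectation.

Next, write
$$\varphi_{i,t}(\xi_i^t)=\max_{H_i}u_i^t+F_i(\nu_t),\qquad F_i(\nu')=\max_{H_i}\big[u_i^t+G(\cdot,\nu')\big]-\max_{H_i}u_i^t .$$
The first summand does not involve $\nu_t$, and the $F_i$ satisfy the hypotheses of Lemma 2. Hence $\mathbb E\operatorname{avg}_i\varphi_{i,t}(\xi_i^t)\ge\mathbb E\Phi_t-\delta$, even though $\nu_t$ depends on the bonuses.

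Combining these facts with the inductive bound on $R_t$,
$$\mathbb EV_t\ge\mathbb E[\Phi_t-\Phi_{t-1}]-2\delta-3\delta(r-j-1).$$
Bonuses lie in $[0,\Xi]$. So $\Phi_0\le\Xi\le\delta T$, and $\Phi_T\ge T\operatorname{avg}_i\max_{H_i}[u_i+G(\cdot,\nu)]$. Averaging over $t$ gives $\mathbb ER\le3\delta(r-j)$. $\Box$

**Theorem 4** *For every $r$-round game and all worst-case learners, the nested competitive algorithm outputs an $\varepsilon$-equilibrium with probability at least $2/3$.*

*(a) With general scores it makes at most $n^{r+2}(Cr/\varepsilon)^{4r+4}$ calls, for an absolute constant $C$. Its time is $w^{O(1)}(nr/\varepsilon)^{O(r)}$.*

*(b) With additive scores only, its calls and time are $(nbwr/\varepsilon)^{O(r)}$.*

**Proof:** In Train$(0)$ the scores $u_i$ and $v_i$ are zero, so the two regrets add up to the gap of $(\mu,\nu)$. By Lemma 3 the expected gap is at most $6\delta r=\varepsilon/20$. By Markov's inequality it exceeds $\varepsilon/2$ with probability at most $0.1$. Returning to the original referee adds at most $\varepsilon/2$, except with probability $0.1$.

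There are $2m(T+\dots+T^r)\le4mT^r$ calls. Each score combines results against at most $mT^r$ earlier strategies, at most $r$ bonuses, and at most $rwm_0m$ penalties. Without its penalties, a score lies in $[0,(3T)^r]$.

Lemma 1(b) gives $T=O(n/\delta^4)$, which proves (a). Lemma 1(a) gives $T=O(D^2/\delta^2)$ and makes every score additive, which proves (b). $\Box$

All score values are multiples of $1/(m_0mT^r)$. So the learners need not be exact. After scaling scores to $[0,1]$, an error that is inverse polynomial in the stated time bound already forces an exact maximizer.

### 4.3 Perfect Strategies

For a fixed number of rounds, we obtain the polynomial bound sought in [1], with no dependence on chain length.

**Corollary 5** *Suppose a deterministic $r$-round game has a perfect strategy and specification number at most $k$, where $k\ge1$ is given. With worst-case learners, a perfect strategy can be found with probability at least $2/3$ in time $w^{O(1)}(nrk)^{O(r)}$. With additive scores, time $(nbwrk)^{O(r)}$ suffices.*

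**Proof:** Run the algorithm with $\varepsilon=1/(2k)$, and then call $L_1$ on the score $G(\cdot,\nu)$. Test each returned first-player strategy by asking $L_2$ to defeat it.

Let $\mathcal H'$ be the set of imperfect strategies, which we may assume is nonempty. Until a perfect strategy is returned, the run is also a legal run on $(\mathcal H',\mathcal X)$. Apply Theorem 4 to those sets, with learners that imitate the given ones up to that point. With probability at least $2/3$, either a perfect strategy is returned or $(\mu,\nu)$ is an $\varepsilon$-equilibrium of $(\mathcal H',\mathcal X)$.

In the second case, some member $x$ of a teaching set has $G(\mu,x)\le1-1/k$. Every imperfect $h$ then has $G(h,\nu)\le1-1/(2k)$. So the last call to $L_1$ returns a perfect strategy. $\Box$

### 4.4 Long Games

The number of calls in Theorem 4(a) does not depend on $w$. We can therefore trade rounds for observations.

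**Corollary 6** *Let $\lambda=\lg(nd/\varepsilon)$. With general scores and worst-case learners, an $\varepsilon$-equilibrium of any game of depth $d$ can be found with probability at least $2/3$ in time $2^{O(\sqrt{d\lambda}+\lambda)}$.*

**Proof:** Group the moves into blocks of $s$. At the start of a block, simulate the referee on every sequence of actions for that block. This lists fewer than $2^s$ observations. Show them all in one round, and follow the path that the answers select. The payoffs are unchanged, and now $r=\lceil d/s\rceil$ and $w\le2^s$. Apply Theorem 4(a) with $s=\min(d,\lceil\sqrt{d\lambda}\rceil)$. $\Box$

Taking $\varepsilon=1/(2k)$ gives the same bound for perfect strategies, as in Corollary 5.

### 4.5 General-sum Games

**Corollary 7** *Consider an $r$-round game with a fixed number of players, each with its own payoff in $\{0,1\}$, and at most $2^n$ strategy profiles. With general scores and worst-case learners, time $w^{O(1)}(nr/\varepsilon)^{O(r)}$ suffices to find an $\varepsilon$-coarse correlated equilibrium with probability at least $2/3$. This is a distribution on profiles from which no player gains more than $\varepsilon$ by switching to a fixed strategy.*

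**Proof:** Let each member play every combination of members of the other populations, and enlarge $D$ accordingly. Lemma 3 treats each player separately, so it holds with the tuple of other players as the opponent.

A run defines a distribution on profiles: pick a generation, then pick one of its strategies independently for each player. Conditional on all earlier runs, every fixed deviation has expected gain at most $3\delta r$. Average $O(n/\varepsilon^2)$ runs that use the same coin sequences. By Azuma's inequality and a union bound, all gains are then at most $\varepsilon/2$ with probability $0.9$. Restoring chance adds at most $\varepsilon/2$, except with probability $0.1$. $\Box$

## 5 A Lower Bound for All Competitive Algorithms

**Theorem 8** *Let $B\ge2$, $r\ge1$ and $N\ge1$ be integers. There is a deterministic referee with $r+1$ rounds, $w=1$ and $b=O(B(rB\lg B+\lg N))$ for which the following holds. Take any randomized competitive algorithm that makes fewer than $B^r$ calls, with scores of length at most $N$. Then there are strategy sets and deterministic learners such that:*

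1. *$\lg|\mathcal H|+\lg|\mathcal X|=O(r^2B\lg B)$, there is a perfect strategy, and $k=1$;*
2. *with probability at least $5/6$, one member of $\mathcal X$ defeats every first-player strategy that is returned.*

*This holds even if the algorithm has unlimited computing power and receives the complete table of each returned strategy.*

In the event described in item 2, every possible output has gap 1.

We build a version of Example 1 in which the numbers have $r$ digits and one digit is compared per round. Digits are encrypted, small digits have many more names than large ones, and a player who is ahead stops revealing its own digits. A strategy far ahead of those returned so far then looks like one that is just ahead, and strategies that are just ahead show far more varied play. So the maximum of a score is nearly always attained without going far ahead.

### 5.1 The Hard Games

Put $\tau=B^r-1$, $\Lambda=100r\tau^3$ and $N'=(r+1)N$. Let $\Gamma$ be the least power of two that is at least $4N'\Lambda^B$, and let $b=(B+1)\lg\Gamma$.

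Fix nested sets of *symbols*
$$\{0,1\}^b=A_0\supset A_1\supset\dots\supset A_B,\qquad|A_i|=\Gamma^{B+1-i}.$$
The *level* of a symbol is the largest $i$ for which it lies in $A_i$. For $1\le i\le B$, fix a set $U_i$ of $\Lambda^{B-i}$ symbols of level $i$. Let $U$ be their union, so $|U|\le\Lambda^B$. Write $\top$ for the one member of $U_B$.

**The referee.** In each round, both players see the *history*, which is the list of earlier pairs of actions. In round $r+1$ only one bit of each action is used. The first player wins if these two bits differ.

**The encryption.** For each history $z$ of length less than $r$, and for each player, choose an independent uniform permutation of $A_0$. A player *means* the symbol $c$ at $z$ if its action is the image of $c$ under its permutation at $z$.

A history of length $r$ is *complete*. It is *won* if, in every round, the level meant by the first player is at least the level meant by the second. For each complete history, independently choose a pair of *final bits*, one for each player. The pair is uniform subject to the bits differing exactly when the history is won.

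**The strategies.** Each player has one strategy for each sequence $\sigma=(c_1,\dots,c_r)\in U^r$. The following notions and rules are defined together, by induction on the length of $z$.

The strategy *follows* $z$ if its player's actions in $z$ are the ones it takes. It is *open* at $z$ if it follows $z$ and, in each round $i$ of $z$, the opponent meant a level at least that of $c_i$.

- At a followed history of length $i-1<r$, it means $c_i$ if it is open, and $\top$ otherwise.
- At a followed complete history, it plays its player's final bit.
- At any other observation, it plays zero.

The *rank* of $\sigma$ is the position of its vector of levels in the lexicographic order of $\{1,\dots,B\}^r$. These rules also make sense for sequences containing symbols of positive level outside $U$. Distinct sequences give distinct tables, since they act differently against an opponent who always means $\top$.

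We use two facts.

**(F1)** Suppose two strategies of one player follow a history of length $i$, and one of them is open there. Then both are open there, and their first $i$ symbols agree. This follows by induction on $i$.

**(F2)** In a game between equal ranks, the first player wins. In a game between different ranks, the lower strategy stays open. The higher one means, in every round, a level at least that of the lower one, and wins. Indeed, both are open up to the first round in which their levels differ, and the higher one means $\top$ after that round.

By (F2), the first-player strategy $(\top,\dots,\top)$ is perfect. The second-player strategy $(\top,\dots,\top)$ defeats all the others. Also $\lg|U^r|=O(r^2B\lg B)$. This proves item 1.

**The learners.** They return a maximizer of lowest rank, and break further ties by the lexicographic order of tables.

Fix the algorithm's coins. In the *capped run*, the learner at call $t$ uses the same rule but considers only strategies of rank at most $t$. Call $t$ is *bad* if some strategy of higher rank has a strictly greater score than the one returned. If none of the at most $\tau$ calls is bad, the real run equals the capped run. In that case no strategy of rank $B^r$ is returned. It remains to bound the probability of a bad call.

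### 5.2 What Weak Strategies Reveal

Fix $t\le\tau$ and one of the players, whom we call the *trainee*. Let $\rho$ be the level vector of rank $t$. Call a trainee strategy *low* if its rank is at most $t$. Call an opposing strategy *low* if its rank is less than $t$.

The *record* $\mathcal F$ lists the following, for every low strategy $(c_1,\dots,c_r)$ and every history $z$ that it follows:

- its action at $z$;
- if it is open at $z$ and $z$ has length $i-1<r$, the set of opposing actions at $z$ that mean a level at least that of $c_i$.

The record determines the capped run before call $t$, and hence which player is called next. If that is the trainee, the record also determines the score $f$ of call $t$ and its capped maximum $\theta$.

Given $\mathcal F$, the permutations are still independent. Each is uniform subject to prescribed images of some symbols and of some sets $A_i$. To see this, read the record in order of history length. The entries at proper prefixes of $z$ determine which low strategies follow $z$, which are open there, and what they mean. So each entry at $z$ constrains a single permutation.

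The recorded final bits add no constraint on the permutations. One bit of a pair is uniform by itself. If both are recorded, the history is a game between low strategies, and (F2) already gives its winner.

Now fix $j\le r$ with $\rho_j<B$, and a prefix $\pi\in U^{j-1}$ with levels $\rho_1,\dots,\rho_{j-1}$. Choose a symbol $c^\circ\notin U$ of level $\rho_j$. Extend $(\pi,c^\circ)$ by symbols of $U$ to a sequence $\sigma_\pi$ with level vector $\rho$. This is a trainee strategy of rank $t$ that is absent from the strategy set.

**Lemma 9** *Let $\sigma$ be a trainee strategy beginning with $(\pi,c)$, where $c$ has level greater than $\rho_j$. Given $\mathcal F$, the table of $\sigma$ has the same distribution as the table of $\sigma_\pi$, and it is independent of the opponent's permutations.*

**Proof:** Call a history of length $j-1$ a *fork* if the strategies beginning with $\pi$ are open there. Away from forks and their extensions, all strategies beginning with $\pi$ act alike. One of them is low, so the record determines these actions and the set of forks.

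Let $z$ be a fork. We claim that every low strategy following $z$ is open there and has first levels $\rho_1,\dots,\rho_{j-1}$. For the trainee this is (F1). For an opposing strategy, suppose the claim holds before round $i<j$. In round $i$ it means its own $i$th symbol. The level of that symbol is at least $\rho_i$ because $z$ is a fork, and at most $\rho_i$ because the strategy is low. The trainee also means level $\rho_i$, so the opposing strategy stays open.

Every low strategy following $z$ therefore has $j$th level at most $\rho_j$. This gives:

> $(*)$ The constraints on either permutation at a fork involve only symbols of $U$ of level at most $\rho_j$, and sets $A_i$ with $i\le\rho_j$.

Condition on $\mathcal F$ and on all the opponent's permutations. Reveal the trainee's permutations in order of history length. By $(*)$, the images of $c$ and $c^\circ$ at a fork have the same distribution. Neither image is the action of a low trainee strategy that follows the fork.

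Now let $z'$ properly extend a fork, and suppose it is followed by the strategy under consideration, which is $\sigma$ or $\sigma_\pi$. No low trainee strategy follows $z'$. There are two cases.

*No low opposing strategy follows $z'$.* Then the trainee's permutation or final bit at $z'$ is unconstrained, and the action is uniform.

*Some low opposing strategies follow $z'$.* Then $z'$ is an initial part of the game against each of them, and each has rank less than $t$. Apply (F2). If $z'$ is incomplete, the symbol meant at $z'$ lies in every set $A_i$ whose image they record. The action is therefore uniform on the smallest recorded image. If $z'$ is complete, the action is the bit that wins against the recorded opposing bit.

Actions at different histories of one length are conditionally independent. In every case, the distribution of the action depends only on $\mathcal F$ and the history, and it is the same for $\sigma$ and $\sigma_\pi$. Both assertions follow. $\Box$

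### 5.3 Strong Strategies Rarely Maximize a Score

If call $t$ goes to the trainee, let
$$a_\pi=\Pr[f(\sigma_\pi)>\theta\mid\mathcal F].$$
Otherwise let $a_\pi=0$. The next lemma says that all the strategies beginning with $(\pi,c)$ together count as at most two.

**Lemma 10** *Suppose call $t$ goes to the trainee, and let $c\in U$ have level greater than $\rho_j$. Given $\mathcal F$, the probability that some strategy beginning with $(\pi,c)$ scores above $\theta$ is at most $2a_\pi$.*

**Proof:** We may assume that $f$ queries all prefixes of a history before the history itself. Its length is then at most $N'$. Say that $f$ *probes round $l$* of $\sigma$ if it queries a history of length $l-1<r$ at which $\sigma$ is open.

Suppose $\sigma$ begins with $(\pi,c)$ and $f(\sigma)>\theta$. Let $l$ be the larger of $j$ and the last round probed. Form $\sigma'$ by replacing all symbols after the $l$th with $\top$. A strategy that is no longer open never consults its remaining symbols. So, by induction on the queries, $f$ runs identically on $\sigma$ and $\sigma'$. Hence $f(\sigma')>\theta$, and $f$ probes round $l$ of $\sigma'$ if $l>j$.

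For each $l$ there are $|U|^{l-j}$ possible $\sigma'$. By Lemma 9, each scores above $\theta$ with probability $a_\pi$.

Fix one of them with $l>j$, and condition also on its table. The queries of $f$ are now fixed. By Lemma 9, the distribution of the opponent's permutations is unchanged. Consider a queried history of length $l-1$. For $\sigma'$ to be open there, $\sigma'$ must follow it, it must extend a fork, and the opposing action at that fork must mean a level above $\rho_j$.

By $(*)$, this action cannot be the recorded image of a symbol. Also by $(*)$, the unrecorded symbols of $A_{\rho_j}$ are interchangeable. So the action means such a level with probability at most
$$\frac{|A_{\rho_j+1}|}{|A_{\rho_j}|-|U|}\le\frac2\Gamma .$$

No low strategy of either player follows the longer prefixes of this history, so the opposing permutations there are uniform. Each opposing action in rounds $j+1,\dots,l-1$ must mean a positive level, which has probability $1/\Gamma$. Thus $f$ probes round $l$ with probability at most $N'(2/\Gamma)^{l-j}$.

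Summing over $l$ and $\sigma'$ gives at most
$$a_\pi\Big(1+N'\sum_{i\ge1}(2|U|/\Gamma)^i\Big)\le2a_\pi ,$$
since $2|U|/\Gamma\le1/(2N')$. $\Box$

It remains to show that $\sigma_\pi$ rarely improves on the strategies that are present. The reason is symmetry: $c^\circ$ is one name among many, and only $\tau$ strategies are ever returned.

**Lemma 11** *Let $K=|U_{\rho_j}|$. Then $\sum_\pi\mathbb Ea_\pi\le2\tau^2/K$, where $\pi$ ranges over the prefixes with levels $\rho_1,\dots,\rho_{j-1}$.*

**Proof:** Fix $\pi$. Add to the trainee's set every sequence consisting of $(\pi,c^\circ)$ followed by symbols of $U$. Let $p_\pi$ be the probability that the capped run on this enlarged set ever returns an added strategy. The original and enlarged runs agree until that happens. If it has not happened before call $t$, and $f(\sigma_\pi)>\theta$, then it happens at call $t$. Hence $\mathbb Ea_\pi\le p_\pi$.

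Take $c'\in U_{\rho_j}$, and exchange the images of $c'$ and $c^\circ$ in the trainee's permutation at every fork. Forks are determined by the permutations at shorter histories, and no action changes its level. So this transformation preserves the distribution of the game. It exchanges the tables of the strategies beginning with $(\pi,c')$ and those beginning with $(\pi,c^\circ)$. It preserves ranks and all other tables. The enlarged run therefore returns the same sequence of tables before and after the exchange.

It follows that each of the $K+1$ symbols in $U_{\rho_j}\cup\{c^\circ\}$ has the same probability $p_\pi$ of appearing directly after $\pi$ in a returned trainee strategy. At most $\tau$ of them appear in one run, and none appears unless a strategy beginning with $\pi$ is returned.

Let $q_\pi$ be the probability that the original capped run returns a trainee strategy beginning with $\pi$. In the enlarged run this probability is at most $q_\pi+p_\pi$. Therefore
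$$(K+1)p_\pi\le\tau(q_\pi+p_\pi).$$
Since $K\ge\Lambda\ge2\tau$, we get $p_\pi\le2\tau q_\pi/K$. Finally, $\sum_\pi q_\pi\le\tau$. $\Box$

**Proof of Theorem 8:** Every strategy of rank above $t$ begins with some $(\pi,c)$ as in Lemma 10, for some $j$. At most $2K/\Lambda$ symbols of $U$ have level above $\rho_j$. By Lemmas 10 and 11, a given $t$, trainee and $j$ contribute at most
$$\frac{2K}\Lambda\cdot2\cdot\frac{2\tau^2}K=\frac{8\tau^2}\Lambda$$
to the probability of a bad call. The total is at most $16r\tau^3/\Lambda<1/6$.

This holds for every setting of the algorithm's coins. So some fixed choice of permutations and final bits satisfies item 2. $\Box$

### 5.4 Consequences

**Corollary 12** *Suppose a competitive algorithm finds a perfect strategy, or a $1/2$-equilibrium, with probability at least $2/3$, for all worst-case learners and all deterministic games that have a perfect strategy and $k=1$.*

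*(a) For fixed $r\ge2$, if its scores have length at most $2^n$, it needs $\Omega((n/\lg n)^{r-1})$ calls on some $r$-round game with $w=1$ and $b=O(n^2)$.*

*(b) It needs time $2^{\Omega(\sqrt d)}$ on some perfect-information game of depth $d$ with $n=O(d)$.*

**Proof:** For (a), apply Theorem 8 with $r-1$ in place of $r$, with $N=2^n$, and with $B$ a sufficiently small constant multiple of $n/\lg n$.

For (b), take $B=2$ and $N=2^r$, so that $b=O(r)$ and $n=O(r^2)$. In each round, let the first player and then the second spell out their actions one bit at a time, with all earlier bits visible. The strategies ignore the values of the bits of the current round. This is a perfect-information game of depth $2rb+2=O(r^2)$. A query to one of its strategies can be answered with one query to the original strategy. So the algorithm must make at least $2^r$ calls or use a score longer than $2^r$. Take the largest $r$ for which the depth is at most $d$. $\Box$

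## 6 Open Questions and Future Directions

A factor of $\sqrt{\lg d}$ separates the exponents in Corollaries 6 and 12(b). For fixed $r$, the exponent of $n$ is determined up to an additive 3. We do not know the exact values.

Corollary 6 uses a bonus that depends jointly on many actions. Do additive scores also give time $2^{o(d)}$? The lower bound applies to them, but Theorem 4(b) gives no such upper bound.

The difficulty of the games in Section 5 lies in their strategy sets, which are random tables. Theorem 8 thus limits general reductions, and says nothing about a particular board game or representation. It would be useful to find natural conditions under which long games need only polynomially many calls. It is also open whether a learner that optimizes a strategy for each player jointly can avoid the lower bound.

## 7 Conclusion

Worst-case learners can solve any game with a fixed number of rounds in polynomial time, provided they accept rewards for particular moves. The randomness that Rosin and Belew required of the learner can be supplied through its objective. Each additional round multiplies the number of calls by roughly $\lg|\mathcal H|+\lg|\mathcal X|$, and in the worst case an algorithm that sees strategies only through their play cannot avoid this. For games of $d$ binary moves with polynomial-size strategy descriptions, the cost is exponential in about $\sqrt d$.
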